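# The Round Complexity of Non-Convex Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local computation can replace communication when the clients of a federated system have similar curvature. How far this goes for non-convex objectives has been open: known upper and lower bounds differ by polynomial factors in the number of local steps and in the heterogeneity. We determine the min-max number of rounds needed to find an $\varepsilon$-stationary point, up to universal constants and over all randomized algorithms. One formula covers full and partial participation, and stochastic gradients with or without mean-squared smoothness. The lower bound cuts every link of a hard chain into shards, so that no client can advance by luck. The matching algorithm corrects the bias of a single client, using gradient differences measured at dyadic scales.

## 1 Introduction

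In federated optimization a server minimizes the average of $N$ client objectives. In each round it contacts $S$ clients, and each of them computes $K$ stochastic gradients before reporting back. Rounds are usually the scarce resource, so the basic question is how many are needed.

For non-convex objectives, Patel et al. (2022) gave upper and lower bounds under Hessian similarity. They leave three gaps:

1. The upper bound improves with local work as $1/\sqrt K$, and the lower bound as $1/K$.
2. The lower bound on the cost of dissimilar Hessians weakens when the clients' gradients are close.
3. With sampled clients, the upper bound has additional unmatched terms.

Their algorithm also needs smooth noise that can be evaluated twice on the same sample. For plain stochastic gradients, the answer is known for identical clients, up to logarithmic factors (Woodworth, 2021). This paper closes all of these gaps.

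**Contributions.**

- A lower bound for all randomized algorithms, even with unlimited messages and adaptive client selection (Theorem 4.1).
- An algorithm that matches it, exchanging $O(1)$ vectors per client and round (Theorem 5.1).
- Consequences for when local steps help, and for how many rounds a linear speedup requires (Corollary 5.2 and its discussion).

The proofs are self-contained and appear in the appendix.

## 2 Related Work

**Intermittent communication.** The model is a case of the oracle graphs of Woodworth et al. (2018). For identical clients, the better of minibatch SGD and single-machine SGD is optimal up to logarithms in the number of machines (Woodworth et al., 2021; Woodworth, 2021). For similar clients with smooth noise, upper bounds were given by Karimireddy et al. (2021), Murata and Suzuki (2021) and Oko et al. (2024). The closest work is Patel et al. (2022), whose lower bounds apply to zero-respecting algorithms.

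**Bias correction.** One can follow the gradient of a similar function after subtracting an old estimate of its bias. The resulting error grows with the Hessian dissimilarity times the distance travelled. This device appears in DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020), and Chayti et al. (2021) analyze it with noisy bias estimates and arbitrary gradient offsets. Our local steps use it. As in Murata and Suzuki (2021), only one client takes these steps.

**Variance reduction.** Recursive gradient differences with normalized steps come from SPIDER (Fang et al., 2018), and our descent inequality is of the kind used by Cutkosky and Mehta (2020). Nested and binary-tree estimators are due to Zhou et al. (2018) and Asi et al. (2021); see also Arora et al. (2023). Our addition is a batch schedule that loses no logarithm and makes the costs of client sampling and gradient noise add.

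**Lower bounds.** Chain functions and soft projections are from Carmon et al. (2020). Arjevani et al. (2023) place the noise on the next undiscovered link through a smooth indicator, and Arjevani and Shamir (2015) split a chain between machines. We use all of these ideas. We also recall 2026 work on individually smooth finite sums that spreads each link over many components, under the name "dense weak hiding". No novelty is claimed for the sequential special cases of our bound.

## 3 Setup and Assumptions

### 3.1 Federated Stochastic Optimization

The objective is $F=\frac1N\sum_{m=1}^N f_m$. In a *call*, client $m$ names two points $x,x'$ and receives stochastic gradients $g_m(x,z)$ and $g_m(x',z)$ for a fresh sample $z$. A *single-point call* names only one point.

In each round the server assigns distinct clients to at most $S\le N$ *slots*. Each of these clients makes up to $K\ge2$ calls in sequence. The *ancestors* of a call are all calls of earlier rounds and the earlier calls in its own slot.

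A call may depend arbitrarily on its ancestors and on shared randomness. The assignment of clients may depend on all earlier rounds. The output $\hat x$ has all calls as ancestors.

### 3.2 Assumptions

**Notation.** The gradient noise is $\xi_m(x,z)=g_m(x,z)-\nabla f_m(x)$. The symbols $O$, $\gtrsim$ and $\asymp$ hide only universal constants.

For all $m,x,x'$ we assume:

- *A1 (Smoothness and initial gap).* $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.
- *A2 (Hessian dissimilarity).* $\nabla f_m-\nabla F$ is $\delta$-Lipschitz.
- *A3 (Gradient dissimilarity).* $\|\nabla f_m(x)-\nabla F(x)\|\le\zeta$.
- *A4 (Bounded variance).* $\mathbb E\,\xi_m(x,z)=0$ and $\mathbb E\|\xi_m(x,z)\|^2\le\sigma^2$.
- *A5 (Noise smoothness).* $\mathbb E\|\xi_m(x,z)-\xi_m(x',z)\|^2\le\lambda^2\|x-x'\|^2$.

All parameters are positive. Any of $\delta,\zeta,\lambda$ may be infinite, which removes the corresponding assumption. The usual mean-squared smooth setting is $\lambda\asymp L$.

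Let $R^\star(\varepsilon)$ be the least number of rounds in which some algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on every such instance, in every dimension.

**The rate.** Define

$$v=\frac{\sigma^2}{\varepsilon^2},\qquad h=\min\Big\{N,\frac{\zeta^2}{\varepsilon^2}\Big\},\qquad \chi=\mathbf 1\{h\ge2\},\qquad \psi_c(q)=\min\{Lq,\;c\sqrt q\}.$$

Thus $v$ samples average out the noise to accuracy $\varepsilon$, and $h$ clients average out the heterogeneity. Our bounds are stated in terms of

$$\Phi(\varepsilon)=1+\frac{v}{SK}+\frac hS+\frac{\Delta}{\varepsilon^2}\left[\frac{L+\psi_\lambda(\min\{K,v\})}{K}+\frac{\psi_\lambda(v)}{SK}+\chi\Big(\psi_\delta(1)+\frac{\psi_\delta(h)}{S}\Big)\right].$$

## 4 Sharded Chains

**Theorem 4.1 (Lower bound).** There is a universal constant $C$ such that, whenever $\varepsilon^2\le\Delta L/C$,

$$R^\star(\varepsilon)\gtrsim\Phi(C\varepsilon).$$

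**Why no logarithm is lost.** The usual stochastic chain reveals its next link with a small probability per call. Among $S$ clients, the luckiest one can then pass several links in a round, and the bound deteriorates with $\log S$.

In our construction a link is a hidden sign vector cut into $q$ shards. A call reveals one shard, and half of the shards are not enough to pass the link. If the sample determines the shard, we obtain the noise terms of $\Phi$. If the client determines it, we obtain the heterogeneity terms.

**Scope.** The hard instances satisfy the bounds in A4 and A5 for every sample. The lower bound still holds if a call also returns the value and all higher derivatives of the sampled loss. At a given chain length and number of shards, the dimension grows only logarithmically with the number of calls.

## 5 Dyadic Bias Correction

### 5.1 Tracking a Gradient Along a Path

A *difference sample* for $(x,x')$ is $g_m(x,z)-g_m(x',z)$. When $\lambda=\infty$ we form it from two independent single-point calls. In either case it costs at most two calls. If $\|x-x'\|\le D$, its variance is at most $\min\{\lambda^2D^2,4\sigma^2\}$.

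For $i\ge1$, let $2^{j(i)}$ be the largest power of two dividing $i$. We estimate the gradient at step $i$ by adding fresh differences to the estimate from step $i-2^{j(i)}$. The batch size depends on the scale $j$. For $q>0$ and $a\in(0,\infty]$, put

$$\mu(q,a)=\min\{q,a\sqrt q\},\qquad p_j=\frac{2^j\mu(q,a)}{q},\qquad \beta_j(q,a)=q\min\{p_j^{3/2},p_j^{1/2}\}.$$

With batches of size $\beta_j$, both error and cost decay geometrically on either side of the scale where $p_j=1$.

The server obtains differences through a *poll of size $b$*. If $b\le N$, it contacts a uniformly random set of $b$ clients. Otherwise it contacts every client $\lceil b/N\rceil$ times. Each contact returns the mean of $K'=\lfloor K/2\rfloor$ samples, and the server averages the replies. A poll takes at most $1+4b/S$ rounds.

### 5.2 The Algorithm

Let $k=\min\{K,v\}$ and $\eta=\varepsilon/L$, and set

$$n=1+\left\lfloor\min\left\{\frac{KL}{14(L+\psi_\lambda(k))},\;\frac L\delta,\;\frac{\Delta L}{\varepsilon^2}\right\}\right\rfloor,\qquad P=\left\lceil\frac{\Delta L}{n\varepsilon^2}\right\rceil .$$

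The entry $L/\delta$ is omitted when $\chi=0$. The server and local batch sizes are

$$b_j=1+\Big\lfloor\beta_j\big(h,\tfrac{n\delta}L\big)+\tfrac1{K'}\beta_j\big(v,\tfrac{n\lambda}L\big)\Big\rfloor,\qquad b'_j=1+\Big\lfloor\beta_j\big(k,\tfrac\lambda L\big)\Big\rfloor .$$

> **Algorithm 1.** Set $x_0=0$. Obtain $G_0$ from a poll of size $1+\lfloor h+v/K'\rfloor$ that collects plain stochastic gradients at $x_0$.
>
> For $t=0,\dots,P-1$:
>
> 1. *Server.* If $t\ge1$, let $j=j(t)$. Set $G_t$ to $G_{t-2^j}$ plus a poll of size $b_j$ for $(x_t,x_{t-2^j})$.
> 2. *Client 1, in one round.* Set $y_0=x_t$ and $E_0=0$. For $i=0,\dots,n-1$:
>    - If $i\ge1$, let $j=j(i)$. Set $E_i$ to $E_{i-2^j}$ plus the mean of $b'_j$ difference samples for $(y_i,y_{i-2^j})$.
>    - Set $y_{i+1}=y_i-\eta\,(G_t+E_i)/\|G_t+E_i\|$, with $0/0=0$.
> 3. Set $x_{t+1}=y_n$.
>
> Return one of the $Pn$ points $y_i$ with $i<n$, chosen uniformly.

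The direction $G_t+E_i$ estimates $\nabla f_1(y_i)$ minus the bias $\nabla f_1(x_t)-\nabla F(x_t)$.

**Theorem 5.1 (Upper bound).** Under A1–A5 and $\varepsilon^2\le\Delta L$, Algorithm 1 respects the budget of $K$ calls, uses $O(\Phi(\varepsilon))$ rounds, and satisfies $\mathbb E\|\nabla F(\hat x)\|\le34\varepsilon$. When $\lambda=\infty$ it makes only single-point calls.

Rescaling $\varepsilon$ by a constant changes $\Phi$ by a constant factor, unless it changes $\chi$. The two theorems therefore give the following.

**Corollary 5.2 (Min-max round complexity).** For $\varepsilon^2\le\Delta L/C$,

$$\Phi(C\varepsilon)\lesssim R^\star(\varepsilon)\lesssim\Phi(\varepsilon/34).$$

In particular, $R^\star(\varepsilon)\asymp\Phi(\varepsilon)$ whenever $\zeta/\varepsilon$ lies outside a universal compact subinterval of $(0,\infty)$.

**Discussion.** Take $N\ge2$, $\delta\le L$, $\sigma\ge\varepsilon$ and $\zeta\ge2C\varepsilon$.

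- **Plain stochastic gradients.** For $\lambda=\infty$,
$$R^\star\asymp1+\frac hS+\frac{\Delta}{\varepsilon^2}\left[\delta+\frac{\delta\sqrt h}{S}+L\min\Big\{1,\frac vK\Big\}+\frac{Lv}{SK}\right].$$
Going well below $\Delta L/\varepsilon^2$ rounds requires both $\delta\ll L$ and $K\gg\sigma^2/\varepsilon^2$.

- **Smooth noise.** For $\lambda=L$,
$$R^\star\asymp1+\frac hS+\frac v{SK}+\frac{\Delta}{\varepsilon^2}\left[\delta+\frac{\delta\sqrt h}{S}+\frac{L\sqrt{\min\{K,v\}}}{K}+\frac{L\sqrt v}{SK}\right].$$
Under full participation, the part of the bracket that does not shrink with $S$ compares with earlier work as follows.

| | Lower bound | Upper bound |
|---|---|---|
| Patel et al. (2022) | $\min\{\delta,\zeta^2/\Delta\}+L/K$ | $\delta+L/\sqrt K$ |
| This paper | $\delta+L\sqrt{\min\{K,v\}}/K$ | $\delta+L\sqrt{\min\{K,v\}}/K$ |

- **Noise and heterogeneity add.** No term of $\Phi$ couples $(\sigma,\lambda)$ with $(\zeta,\delta)$. The full cost $\Delta\delta/\varepsilon^2$ is incurred as soon as $\zeta$ exceeds a constant multiple of $\varepsilon$.

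- **The price of linear speedup.** Suppose $S$ exceeds a large enough constant and the total work $SKR$ is of the sequential order. For $\lambda=\infty$ that order is $\Delta Lv/\varepsilon^2$. This forces $K\lesssim v/S$ and hence $R\gtrsim\Delta L/\varepsilon^2$, however similar the clients are. For $\lambda=L$, work of order $\Delta L\sqrt v/\varepsilon^2$ forces $K\lesssim v/S^2$ and hence $R\gtrsim S\Delta L/(\sigma\varepsilon)$.

## 6 Limitations and Extensions

**Random participation.** The lower bound holds for every way of choosing clients, and its proof allows repeated clients.

If $N\ge\zeta^2/\varepsilon^2$, the upper bound uses only that a poll of size $b$ divides the variance by $b$, and any client can play the role of client 1. Independent uniform cohorts then suffice. The characterization thus also holds for clients sampled from an infinite population.

If $S<N<\zeta^2/\varepsilon^2$ and cohorts are forced to be random, a poll can wait for enough distinct clients. By the coupon collector bound this multiplies the expected number of rounds by $O(\log N)$. We do not remove that factor.

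**Averaged assumptions.** When $h\ge2$, the upper bound needs A3 only in mean square over clients. The local steps need A2 for the individual client who takes them.

**Tuning and convexity.** Algorithm 1 uses the problem parameters. Adapting to unknown parameters, and the corresponding question for convex objectives, are not treated here.

## 7 Conclusion

The round complexity of non-convex federated optimization is $\Phi$, up to universal constants. It splits into a cost of noise and a cost of heterogeneity, and each has a part that additional clients cannot reduce. Bias-corrected local steps on one client, supported by dyadic polls, attain every term.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
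- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- E. M. Chayti, S. P. Karimireddy, S. Stich, N. Flammarion, M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968, 2021.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
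- S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. *NeurIPS*, 2021.
- T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.
- K. Oko, S. Akiyama, D. Wu, T. Murata, T. Suzuki. SILVER: single-loop variance reduction and application to federated learning. *ICML*, 2024.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- B. Woodworth. The minimax complexity of distributed optimization. arXiv:2109.00534, 2021.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
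- B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Missing Proofs

### A.1 The hard functions

Fix integers $T\ge1$ and $q\ge2$, and a multiple $d$ of $q$. Split $[d]$ into $q$ equal shards with coordinate projections $\Pi_1,\dots,\Pi_q$. A *mask* is either the identity $I$ or a matrix $b\Pi_i$ with $0\le b\le2q$.

Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Since $\|\Pi_iu_t\|=q^{-1/2}$, every mask $A$ satisfies $\|(A-I)u_t\|\le3\sqrt q$.

Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,0.9]$ and to $\pi/2$ on $[0.95,\infty)$. Let

$$\alpha=\sin^2\theta,\qquad \kappa_0=1+2\sup\alpha',\qquad c_0=\frac1{50(1+25\kappa_0)}.$$

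For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, set $\alpha_0=1$ and

$$y_t=\frac{x_t}{\sqrt{1+\|x_t\|^2}},\qquad s_t=\langle u_t,y_t\rangle,\qquad \alpha_t=\alpha(s_t),\qquad w_t=\alpha_{t-1}\prod_{j=t}^T(1-\alpha_j).$$

Define

$$H(x)=\frac{c_0}2\|x\|^2-\sum_{t=1}^T\alpha_{t-1}(1+s_t),\qquad e_A(x)=-\sum_{t=1}^Tw_t\,\langle(A-I)u_t,y_t\rangle .$$

If a family of masks averages to $I$, the functions $H+e_A$ average to $H$.

**Lemma A.1.** There are universal constants $C_0\ge3$ and $\gamma=c_0/2$ such that:

1. $H(0)-\inf H\le2T$, and $\nabla H$ is $C_0$-Lipschitz.
2. For every mask, $\|\nabla e_A\|\le C_0\sqrt q$ and $\nabla e_A$ is $C_0\sqrt q$-Lipschitz.
3. If $s_T<0.9$, then $\|\nabla H(x)\|\ge\gamma$.
4. Let $H_A^\tau$ be $H+e_A$ with $\alpha_j$ replaced by $0$ for all $j\ge\tau$. It depends on $u$ only through $u_1,\dots,u_{\tau-1}$ and $Au_\tau$. If $s_j<0.9$ for all $j\ge\tau$, then $H+e_A=H_A^\tau$ in a neighborhood of $x$.

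*Proof.* **Part 1.** We have $H(0)\le0$ and $H\ge-2T$. As a function of $s\in[-1,1]^T$, the sum in $H$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Each $s_t$ depends only on $x_t$ and has bounded first and second derivatives. By the chain rule, $\|\nabla^2H\|=O(1)$.

**Part 2.** Let $\theta_j=\theta(s_j)$ and consider the unit vector

$$\Psi=\bigotimes_{j=1}^T(\cos\theta_j,\sin\theta_j),$$

indexed by $B\in\{0,1\}^T$. Let $t(B)$ be one plus the position of the last $1$ in $B$, with $t(0)=1$. Then $w_t=\sum_{B:\,t(B)=t}\Psi_B^2$. Hence

$$e_A=\sum_B\Psi_B^2\,c_B,\qquad c_B=-\langle(A-I)u_{t(B)},y_{t(B)}\rangle,$$

where $c_B=0$ if $t(B)=T+1$.

Differentiate along a line with unit direction $(\dot x_1,\dots,\dot x_T)$. Uniformly in $B$, the numbers $c_B,\dot c_B,\ddot c_B$ are $O(\sqrt q)$. Also $|\dot\theta_j|=O(\|\dot x_j\|)$ and $|\ddot\theta_j|=O(\|\dot x_j\|^2)$.

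Let $\Psi^{j}$ and $\Psi^{ij}$ denote $\Psi$ with the indicated factors rotated by a right angle. Together with $\Psi$ these vectors are orthonormal, and

$$\dot\Psi=\sum_j\dot\theta_j\Psi^j,\qquad \ddot\Psi=\sum_j\ddot\theta_j\Psi^j-\Big(\sum_j\dot\theta_j^2\Big)\Psi+2\sum_{i<j}\dot\theta_i\dot\theta_j\Psi^{ij}.$$

Both have norm $O(1)$. The product rule and Cauchy–Schwarz give $|\dot e_A|,|\ddot e_A|=O(\sqrt q)$.

**Part 3.** Let $t$ be the first index with $s_t<0.95$, so that $\alpha_{t-1}=1$. Write $s=s_t$ and $\omega=\sqrt{1+\|x_t\|^2}$. The gradient in block $t$ is

$$g=c_0x_t-\frac\kappa\omega(u_t-sy_t),$$

where $\kappa=1+\alpha'(s)(1+s_{t+1})$ for $t<T$ and $\kappa=1$ for $t=T$. Thus $1\le\kappa\le\kappa_0$, and

$$\langle g,u_t\rangle=c_0\omega s-\frac{\kappa(1-s^2)}\omega,\qquad \langle g,x_t\rangle=c_0(\omega^2-1)-\frac{\kappa s}{\omega^2}.$$

Three cases cover all possibilities.

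- If $c_0\omega^2\ge0.04$, then $\langle g,x_t\rangle\ge c_0\omega^2-c_0(1+25\kappa_0)\ge c_0\omega^2/2$. Since $\|x_t\|\le\omega$, we get $\|g\|\ge c_0/2$.
- If $c_0\omega^2<0.04$ and $|s|\le0.95$, then $\langle g,u_t\rangle\le-0.05/\omega\le-\sqrt{c_0}/4\le-c_0/2$.
- If $s<-0.95$, then $\langle g,u_t\rangle\le-0.95c_0$.

**Part 4.** After the replacement, all terms with $t>\tau$ vanish and $w_\tau=\alpha_{\tau-1}$. The two terms with $t=\tau$ add up to $-\alpha_{\tau-1}(1+\langle Au_\tau,y_\tau\rangle)$. The terms with $t<\tau$ involve only $u_1,\dots,u_{\tau-1}$. If $s_j<0.9$ for all $j\ge\tau$, the replaced gates already vanish near $x$. ∎

### A.2 Hiding the chain

Consider an $R$-round algorithm whose calls are answered with $\nabla(H+e_A)$. The mask $A$ is determined by the sample or by the client. Without loss of generality, all $RSK$ calls are made.

A *labelling* gives each call a level in $[T]$ that depends only on its round, its slot and its position in the slot. The output has level $T$. The labelling is *admissible* if the following hold in every execution, for every call and for the output:

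- No ancestor has a higher level.
- The masks of its ancestors of the same level are together supported on at most $d/2$ coordinates.

**Lemma A.2.** Suppose an admissible labelling exists and $d\ge20\log(2T(2RSK+1))$. Then $\|\nabla H(\hat x)\|\ge\gamma$ with probability at least $1/2$.

*Proof.* Fix the samples and the algorithm's randomness. Consider the *truncated run*, in which a call of level $\tau$ is answered using $H_A^\tau$.

Take a point of level $\tau$ in this run, either queried or output, and condition on $u_1,\dots,u_{\tau-1}$. By Lemma A.1(4), simulating its ancestors in order requires reading at most $d/2$ signs of $u_\tau$ and none of $u_{\tau+1},\dots,u_T$. Which sign is read next is determined by those already read. The point is therefore computed by a binary decision tree of depth at most $d/2$, so it has at most $2^{d/2}$ possible values.

For each fixed value and each $j\ge\tau$, Hoeffding's inequality gives $\Pr(s_j\ge0.9)\le e^{-0.405d}$. Hence the point has $s_j\ge0.9$ for some $j\ge\tau$ with probability at most

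$$T\,2^{d/2}e^{-0.405d}\le Te^{-d/20}.$$

There are at most $2RSK+1$ points, so with probability at least $1/2$ this happens for none of them. On that event, Lemma A.1(4) and induction over the calls show that the true run equals the truncated run. Its output has $s_T<0.9$, and Lemma A.1(3) applies. ∎

### A.3 Proof of Theorem 4.1

Let $\Gamma=4\varepsilon/\gamma$ and $C_1=4C_0/\gamma$, so that $\Gamma C_0=C_1\varepsilon$. In this proof, $v$, $h$ and $\chi$ are evaluated at accuracy $C\varepsilon$, where $C=\max\{C_1,8/\gamma^2\}$. The hypothesis on $\varepsilon$ gives $\Gamma^2/(2L)\le\Delta$.

Suppose an $R$-round algorithm achieves accuracy $\varepsilon$ on all instances. We distribute the masks in two ways.

- **Noise instance**, for $2\le q\le v$. All clients are identical. A sample is a uniform index $i\in[q]$, with mask $q\Pi_i$. Put $c=\lambda$ and $J=K$, and call each call a *unit*.
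- **Client instance**, for $2\le q\le h$. Gradients are exact. For each $i$, give $\lfloor N/q\rfloor$ clients the mask $(N/\lfloor N/q\rfloor)\Pi_i$, and give the remaining clients the mask $0$. Put $c=\delta$ and $J=1$, and call all the calls of one slot in one round a *unit*.

In both cases the masks average to $I$. A slot contains $J$ units per round, and a unit touches at most one shard. Let $q'=\lfloor q/2\rfloor\ge q/3$.

**Step 1: estimating one vector.** For a single hidden vector $u$, consider the losses $\frac L2\|x\|^2-\Gamma\langle Au,x\rangle$. Their average has initial gap $\Gamma^2/(2L)\le\Delta$. Their gradients deviate from the average by constant vectors of norm at most $3\Gamma\sqrt q\le C\varepsilon\sqrt q$. So A1–A5 hold in both instances.

If $RSJ\le q'$, the output depends on at most $d/2$ adaptively read signs. Count its possible values as in Lemma A.2. For large $d$, with probability at least $1/2$ we have $\langle u,\hat x\rangle\le0.9\|\hat x\|$, and then

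$$\|L\hat x-\Gamma u\|\ge\sqrt{0.19}\,\Gamma\ge4\varepsilon .$$

For some fixed $u$ the expected gradient norm is then at least $2\varepsilon$, a contradiction. The same argument with identical clients and exact gradients rules out $R=0$. Hence

$$R\ge1,\qquad R\ge\frac{q}{3SJ}.\tag{1}$$

**Step 2: scaling the chain.** Replace each function $f$ of Section A.1 by $\Gamma\ell f(\cdot/\ell)$, where

$$\ell=\frac{C_1\varepsilon}{\min\{L,c/\sqrt q\}},\qquad T=\lfloor X\rfloor,\qquad X=\frac{\Delta}{2\Gamma\ell}\asymp\frac{\Delta\,\psi_c(q)}{q\,\varepsilon^2}.$$

By Lemma A.1, the objective is $L$-smooth with initial gap at most $\Delta$. The gradients of the scaled $e_A$ have norm at most $C_1\varepsilon\sqrt q$ and are $c$-Lipschitz. So A1–A5 hold.

If $T\ge1$ and an admissible labelling existed, Lemma A.2 would give gradient norm at least $4\varepsilon$ with probability $1/2$. Hence none exists.

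**Step 3: two labellings.** First give the $i$-th unit of each slot in round $r$ the level

$$(r-1)\lceil J/q'\rceil+\lceil i/q'\rceil .$$

Ancestors of equal level then lie in the same slot and in at most $q'$ units. This labelling is admissible if $R\lceil J/q'\rceil<T$.

Next order all units by round, then slot, then position, and give the $i$-th unit the level $\lceil i/q'\rceil$. Each level has at most $q'$ units. This labelling is admissible if $RSJ\le Tq'$.

Since neither is admissible,

$$R\ge\frac{X-1}{\lceil J/q'\rceil},\qquad R\ge\frac{(X-1)q}{3SJ}.\tag{2}$$

These inequalities are trivial if $T=0$. Adding the second one to the second inequality in (1) gives

$$R\gtrsim\frac{\Delta\,\psi_c(q)}{SJ\,\varepsilon^2}.\tag{3}$$

**Step 4: collecting the terms.** Take identical clients with the mask $I$, and use $c=\infty$ in Step 2. Give the $i$-th call of each slot in round $r$ the level $(r-1)K+i$. No call has an ancestor of equal level, so this is admissible if $RK<T$. Together with $R\ge1$, this gives $R\gtrsim\Delta L/(K\varepsilon^2)$. If $v<2$, this bound and $R\ge1$ dominate all terms of $\Phi$ that involve $v$.

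If $v\ge2$, use the noise instance twice.

- With $q=\lfloor v\rfloor$, inequalities (1) and (3) give $R\gtrsim v/(SK)$ and $R\gtrsim\Delta\psi_\lambda(v)/(SK\varepsilon^2)$.
- With $q=\lfloor\min\{K,v\}\rfloor$, we have $\lceil K/q'\rceil\le4K/q$. The first inequality in (2), with $R\ge1$, gives $R\gtrsim\Delta\psi_\lambda(\min\{K,v\})/(K\varepsilon^2)$.

If $h<2$, the only remaining term is $h/S\le2$. If $h\ge2$, use the client instance twice.

- With $q=\lfloor h\rfloor$, inequalities (1) and (3) give $R\gtrsim h/S$ and $R\gtrsim\Delta\psi_\delta(h)/(S\varepsilon^2)$.
- With $q=2$, the first inequality in (2), with $R\ge1$, gives $R\gtrsim\Delta\psi_\delta(1)/\varepsilon^2$.

Every term of $\Phi(C\varepsilon)$ is therefore $O(R)$. ∎

### A.4 Dyadic tracking

**Lemma A.3.** Write $\mu=\mu(q,a)$ and $\beta_j=\beta_j(q,a)$. Then

$$\sum_{j\ge0}2^{-j}\beta_j\le7\mu,\qquad \sum_{j\ge0}\frac{\min\{4^ja^2,4q\}}{\beta_j}\le28 .$$

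Moreover, $p_j<1$ implies $4^ja^2=qp_j^2<q$, and $p_j\ge1$ implies $\beta_j\ge q$.

*Proof.* If $p_j<1$, then $\mu<q$. So $\mu=a\sqrt q$ and $4^ja^2=qp_j^2$. The claim for $p_j\ge1$ follows from the definition of $\beta_j$.

Let $\pi_j=\min\{p_j^{1/2},p_j^{-1/2}\}$. The $j$-th term of the first sum equals $\mu\pi_j$, and that of the second is at most $4\pi_j$. Since $p_j$ doubles with $j$, we have $\sum_j\pi_j\le2/(1-2^{-1/2})<7$. ∎

**Lemma A.4.** Let $z_0,z_1,\dots$ be an adaptively chosen path and $U$ a vector field. Suppose $\hat U_i=\hat U_{i-2^{j(i)}}+D_i$ for $i\ge1$. Suppose that, given the past including $z_i$, the vector $D_i$ has mean $U(z_i)-U(z_{i-2^{j(i)}})$ and variance at most $V_{j(i)}$. Then

$$\mathbb E\|\hat U_i-U(z_i)\|^2\le\mathbb E\|\hat U_0-U(z_0)\|^2+\sum_{j:\,2^j\le i}V_j .$$

*Proof.* Unrolling the recursion removes the nonzero binary digits of $i$ one at a time, so each scale occurs at most once. The error is the initial error plus the centered vectors $D$ at a deterministic set of indices. These are martingale differences, so all cross terms have mean zero. ∎

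### A.5 Proof of Theorem 5.1

Among the indices $1,\dots,M$, at most $M/2^j$ have scale $j$. We use this fact in both cost estimates.

**Local budget.** Let $\mu=\mu(k,\lambda/L)=\psi_\lambda(k)/L$. By Lemma A.3 and the choice of $n$, the number of calls in one local round is at most

$$2(n-1)(1+7\mu)\le14(n-1)(1+\mu)\le K .$$

**Local error.** Two points paired at scale $j$ are at distance at most $2^j\varepsilon/L$. With $a=\lambda/L$, a difference sample thus has variance at most $\varepsilon^2\min\{4^ja^2,4v\}$.

This is at most $\varepsilon^2\min\{4^ja^2,4k\}$ at every scale in use. For $k=v$ there is nothing to prove. For $k=K$, we have $2^j\le n-1<K/\mu$, so $p_j<1$ and $4^ja^2<k$.

Apply Lemmas A.3 and A.4 conditionally on the start of the round, with $U=\nabla f_1-\nabla f_1(x_t)$. This gives

$$\mathbb E\big\|E_i-\nabla f_1(y_i)+\nabla f_1(x_t)\big\|^2\le28\varepsilon^2.\tag{4}$$

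**Server error.** Consecutive points $x_t$ are at distance at most $n\varepsilon/L$. Each poll is conditionally unbiased. Its variance is the sum of a noise part and a client-sampling part.

At scale $j$, the noise part is at most

$$\frac{\varepsilon^2\min\{4^j(n\lambda/L)^2,\,4v\}}{K'b_j}.$$

Since $K'b_j\ge\beta_j(v,n\lambda/L)$, these parts sum to at most $28\varepsilon^2$.

The client part is zero if $b_j\ge N$. Otherwise it is at most

$$\frac{\min\{4^j(n\delta/L)^2\varepsilon^2,\,4\zeta^2\}}{b_j}.$$

In all cases it is at most $\varepsilon^2\min\{4^j(n\delta/L)^2,4h\}/\beta_j(h,n\delta/L)$. This is immediate when $h=\zeta^2/\varepsilon^2$. When $h=N$, Lemma A.3 shows that either $b_j\ge N$ or $4^j(n\delta/L)^2<h$. So the client parts also sum to at most $28\varepsilon^2$.

Each of the two parts of the initial poll is at most $\varepsilon^2$. Lemma A.4 with $U=\nabla F$ now gives

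$$\mathbb E\|G_t-\nabla F(x_t)\|^2\le58\varepsilon^2.\tag{5}$$

**Drift of the bias.** Let $W=\nabla f_1-\nabla F$. The error $G_t+E_i-\nabla F(y_i)$ is the sum of the errors in (4) and (5) and of $W(y_i)-W(x_t)$.

This last term vanishes if $n=1$. Otherwise, if $\chi=1$, its norm is at most $\delta(n-1)\eta\le\varepsilon$. If $\chi=0$, then either $N=1$ and $W=0$, or its norm is at most $2\zeta<2\sqrt2\,\varepsilon$. Hence

$$\mathbb E\|G_t+E_i-\nabla F(y_i)\|\le(\sqrt{58}+\sqrt{28}+2\sqrt2)\,\varepsilon\le16\varepsilon .$$

**Descent.** For any vector $g$, we have $\langle\nabla F(y),g/\|g\|\rangle\ge\|\nabla F(y)\|-2\|g-\nabla F(y)\|$. By A1,

$$F(y_{i+1})\le F(y_i)-\eta\|\nabla F(y_i)\|+2\eta\|G_t+E_i-\nabla F(y_i)\|+\frac{L\eta^2}2 .$$

Take expectations, sum over all $Pn$ steps, and use $Pn\eta\ge\Delta/\varepsilon$:

$$\mathbb E\|\nabla F(\hat x)\|\le\frac{\Delta}{Pn\eta}+32\varepsilon+\frac\varepsilon2\le34\varepsilon .$$

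**Number of rounds.** There are $P$ local rounds and $P$ polls. By Lemma A.3 and $K'\ge K/3$, the total is

$$O\left(P+\frac hS+\frac v{SK}+\frac{P\,\mu(h,n\delta/L)}{S}+\frac{P\,\mu(v,n\lambda/L)}{SK}\right).\tag{6}$$

The integer $n$ is at least $1$ and at least the minimum in its definition. Therefore

$$P\le2+\frac\Delta{\varepsilon^2}\left[\frac{14(L+\psi_\lambda(k))}{K}+\chi\min\{L,\delta\}\right]=O(\Phi(\varepsilon)).$$

Also $Pn\le\Delta L/\varepsilon^2+n\le3\Delta L/\varepsilon^2$, and $\mu(q,nc/L)\le n\psi_c(q)/L$. Thus

$$P\,\mu(q,nc/L)\le\frac{3\Delta\,\psi_c(q)}{\varepsilon^2}.$$

This bounds the last term of (6) by $O(\Phi(\varepsilon))$, and likewise the fourth term when $\chi=1$. When $\chi=0$, we have $\mu(h,n\delta/L)\le h<2$, so the fourth term is $O(P)$. The total is $O(\Phi(\varepsilon))$. ∎
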